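# Centering the Reward Model Can Make Dueling Posterior Sampling Cycle Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling Posterior Sampling (DPS) was introduced with two least-squares methods of credit assignment. One regresses each preference on the difference of two trajectories. The other treats "won" and "lost" as the trajectories' returns. They differ by a penalty on the squared sum of the two predicted returns, which is also used to center reward models for language model alignment. We ask for which penalty weights $\gamma$ DPS learns an optimal policy in every tabular MDP, and show that the only one is $\gamma=0$. For $\gamma>0$, DPS cannot converge to a wrong policy, but it need not converge. For every $\gamma>0$ we construct an open set of MDPs on which, with positive probability, it oscillates forever and has linear regret. This holds for all nondegenerate priors, with inflated posteriors, and for the Bradley–Terry loss, although the data cover every direction at a linear rate. After a warm start on suitable logged comparisons, the failure probability tends to one as the log grows.

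## 1 INTRODUCTION

In preference-based reinforcement learning (RL), an agent learns only which of two trajectories a user prefers, and must convert these labels into state-action rewards. Novoseller et al. (2020) proposed DPS for this problem, and analyzed a model that regresses the label $y\in\{\pm\frac12\}$ on the difference of the two visit-count vectors. Their experiments also use Gaussian process regression, which assigns the return $+\frac12$ to the winner and $-\frac12$ to the loser. That model performed well but was left without a guarantee.

The two models are closely related. If $f_1,f_2$ are the predicted returns, then
$$(f_2-y)^2+(f_1+y)^2=\tfrac12\big[(f_2-f_1-2y)^2+(f_1+f_2)^2\big].\tag{1}$$
Up to scale, the second model is the first plus the penalty $(f_1+f_2)^2$. Eisenstein et al. (2024) add the same penalty, with a small weight, to the Bradley–Terry loss, in order to fix the offset that comparisons leave undetermined.

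*How much of this penalty can an agent afford when it collects its own comparisons?*

One might expect any amount to be safe. When both trajectories are drawn independently from one fixed distribution, the penalty only rescales and shifts the least-squares fit. We show that no positive amount is safe.

- Without the penalty, DPS converges to optimal play almost surely. With it, DPS converges to optimal play whenever it converges at all (Theorem 1).
- For every positive weight, there is an open set of tabular MDPs on which DPS can cycle forever with linear regret (Theorem 2).

In these MDPs the user's utilities are additive, the model represents them exactly, and every state-action pair is visited at a linear rate. The cause of the failure is that the penalty asks all past policies to have the same value. This erases what the agent knows about the direction in which its policy is changing, and the resulting error can keep the policy changing.

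## 2 RELATED WORK

**Preference-based RL.** The analysis of Novoseller et al. (2020) was followed by finite-time guarantees for optimistic and randomized algorithms (Saha et al., 2023; Wang et al., 2023; Wu and Sun, 2024; Pavlovic et al., 2026). Their utility models are fitted to differences of returns, with no centering penalty.

**Learning from win/loss labels.** The closest earlier work is Self-Sparring (Sui et al., 2017), which credits each bandit arm with its wins and losses. Its authors prove convergence for independent arms and conjecture a no-regret guarantee for a kernel version. Sun et al. (2024) propose training reward models as win/loss classifiers, and study them on a fixed data distribution. We know of no earlier convergence analysis of the centering penalty, or of win/loss regression in an MDP, when the learner generates the data.

**Misspecified learning.** Bayesian agents with a wrong model can cycle (Nyarko, 1991; Esponda et al., 2021), and misspecified Thompson sampling can have persistent regret (Dai et al., 2026). Here an arbitrarily small regularizer on a correct likelihood produces a cycle, in a model that has no wrong resting point. We use several classical tools: uniform bounds for weighted least squares (Stewart, 1989; Ben-Tal and Teboulle, 1990), averaging over a fast rotation (Sanders et al., 2007), aggregation of integer equations (Bradley, 1971), and capture of a stochastic process by an attractor (Benaïm, 1999). We prove the forms that we need.

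## 3 PROBLEM STATEMENT

**Preliminaries.** An MDP has $S$ states, $A$ actions, horizon $h$, initial distribution $p_0$, time-independent transitions $p$, and rewards $r\in\mathbb R^{SA}$. A policy maps a state and a time step to an action. A trajectory has a visit-count vector $x\in\mathbb N^{SA}$, with $\mathbf 1\cdot x=h$, and utility $r\cdot x$. We write $V(\pi)$ for the expected utility of policy $\pi$, and $V^*$ for its maximum.

In iteration $i$, the agent independently rolls out policies $\pi_{i1},\pi_{i2}$, obtaining $x_{i1},x_{i2}$. Put $x_i^\pm=x_{i2}\pm x_{i1}$.

**Assumption 1.** Given the past and the two trajectories, the label $y_i\in\{\pm\frac12\}$ has mean $g(r\cdot x_i^-)$, for an odd nondecreasing link $g$.

The linear link is $g(z)=z$, which requires $|r\cdot x_i^-|\le\frac12$. The logistic link is $g_{\log}(z)=(1+e^{-z})^{-1}-\frac12$.

**Learning problem.** The regret after $N$ iterations is
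$$\mathrm{Reg}(N)=\sum_{i\le N}\big[2V^*-V(\pi_{i1})-V(\pi_{i2})\big].$$
The Bayesian regret is its expectation when $(p,r)$ is drawn from a prior.

**Additional notation.** $P_i$ and $\mathbb E_i$ condition on the history before iteration $i$. We identify $\mathbb R^2$ with $\mathbb C$, and a dot always denotes the real inner product. The last coordinate of a point of $\mathbb R^3$ is its *height*.

## 4 ALGORITHM

DPS keeps a Dirichlet posterior for each transition distribution and an independent Gaussian posterior for the rewards. Each iteration has three steps.

1. Twice, independently, sample a model $(\tilde p,\tilde\theta)$ and solve it by value iteration, with a fixed tie-breaking rule.
2. Roll out the two policies and observe $y_i$.
3. Update both posteriors.

### 4.1 CREDIT ASSIGNMENT WITH A CENTERING PENALTY

Fix $\gamma\ge0$ and a prior $\mathcal N(\mu,\Sigma_0)$ with $\Sigma_0\succ0$. Under the **squared loss**, the posterior is proportional to the prior times
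$$\exp\Big(-\frac1{2\sigma^2}\sum_{i\le n}\big[(\theta\cdot x_i^--y_i)^2+\gamma(\theta\cdot x_i^+)^2\big]\Big).$$
Its precision is $\Lambda_n=\Sigma_0^{-1}+\sigma^{-2}M_n$ and its mean is $\hat\theta_n$, where
$$M_n=\sum_{i\le n}\big(x_i^-x_i^{-T}+\gamma x_i^+x_i^{+T}\big),\qquad M_n\hat\theta_n=\sum_{i\le n}y_ix_i^-+\sigma^2\Sigma_0^{-1}(\mu-\hat\theta_n).\tag{2}$$
The case $\gamma=0$ is the Bayesian linear regression in Appendix B.1 of Novoseller et al. (2020). By (1), the case $\gamma=1$ is the Gaussian process regression in their Appendix B.2, after a rescaling of $\theta$ that changes no policy.

Under the **logistic loss**, iteration $i$ adds
$$\log\big(1+e^{-2y_i\theta\cdot x_i^-}\big)+\tfrac\gamma8(\theta\cdot x_i^+)^2$$
to the negative log-posterior, and rewards are sampled from the Laplace approximation.

In either case the sampling covariance may be multiplied by a deterministic inflation factor $\beta_n^2>0$. The *hyperparameters* are $\mu,\Sigma_0,\sigma,(\beta_n)$ and the positive Dirichlet parameters.

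## 5 THEORETICAL RESULTS

We first rule out convergence to a wrong policy. We then construct a cycle in a deterministic model of the learning dynamics, realize that model in a tabular MDP, and show that DPS follows it. Full proofs are in the appendices.

**Every limit is optimal.**

**Theorem 1.** *Consider any MDP with the linear link, and DPS with the squared loss and $\beta_n=1$. If $\gamma=0$, then $P_i(V(\pi_{i1})=V^*)\to1$ almost surely. If $\gamma>0$, the same holds almost surely on the event that $\mathbb E_i[x_{i1}]$ converges.*

*Proof sketch.* In directions observed infinitely often, the fit tends to $r/(1+\gamma)$, up to a shift. In all other directions the posterior keeps a positive variance. Either way, a suboptimal policy is eventually displaced.

**A rotation that sustains itself.** Suppose that a context $c$ is drawn uniformly from a finite set $\mathcal C$. The agent picks a point $X_c\in\mathbb R^3$, whose utility is its height. The features are $\xi_c=(e_c,X_c)$, where $e_c$ indicates the context, so the utility is $\rho\cdot\xi_c$ for the last coordinate vector $\rho$. For independent contexts $c,c'$, put $\xi^\pm=\xi_{c'}\pm\xi_c$. The normalized expected increments of the two sums in (2) are
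$$\mathsf W(X)=\frac{\mathbb E[\xi^-\xi^{-T}+\gamma\xi^+\xi^{+T}]}{2(1+\gamma)},\qquad \mathsf G(X)=\frac{\mathbb E[\xi^-(\rho\cdot\xi^-)]}2.\tag{3}$$

**Proposition 1.** *Let $\gamma>0$. There are a finite set $\mathcal C$, compact convex sets $B_c\subset\mathbb R^3$, a compact set $\Theta\subset\mathbb R^3$, a density $f$ on the circle, and constants $c_1,\varepsilon_1>0$ with the following properties.*

*Each $B_c$ contains a point of height at least $0.9$. Every $\vartheta$ that lies in $\Theta$ or has the form $(e^{\mathrm i\varphi},0)$ has a unique maximizer $X_c(\vartheta)$ over $B_c$.*

*Let $(W(t),G(t))$, $1\le t\le t_*$, be a Lipschitz path with $W$ symmetric. Call $t$ regular if $W(t)\succeq c_1tI$ and the vector $\vartheta(t)$ of the last three coordinates of $W(t)^{-1}G(t)$ lies in $\Theta$. Suppose that*

1. *$(W,G)(1)$ is within $\varepsilon_1$ of $\int(\mathsf W,\mathsf G)(X(e^{\mathrm i\varphi},0))f(\varphi)\,d\varphi$;*
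2. *at almost every regular $t$, $(W',G')(t)$ is within $\varepsilon_1$ of $(\mathsf W,\mathsf G)(X(\vartheta(t)))$.*

*Then every $t$ is regular. Moreover, the height of $X_c(\vartheta(t))$, averaged over $c$ and integrated over $[1,t_*]$, is at most $0.1\,t_*$.*

*Proof sketch.* The chosen point travels around a saddle-shaped curve. Its height varies widely over time, so the penalty pushes the coefficient of height to nearly zero. Small height differences between contexts are then attributed to the two horizontal coordinates. We arrange these differences so that the misattribution keeps the point moving.

**Realizing the rotation in a tabular MDP.** A tabular learner has a free parameter for every state-action pair, so we cannot simply impose these features. We use the finite horizon to restrict the visit counts of good trajectories.

**Proposition 2.** *Let $B_c\subset\mathbb R^3$, $c\in\mathcal C$, be nonempty compact convex sets, and let $\varepsilon_2>0$. There is a two-action MDP with deterministic transitions $p^\circ$, rewards $r_0$, and a uniformly random start state $c\in\mathcal C$, together with a class of "complete" trajectories and linear maps $L,T$ with $TL=I$, such that:*

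1. *The visit counts of the complete trajectories from $c$ are the vectors $L(e_c,X)$, $X\in P_c$, where $P_c$ is finite and within Hausdorff distance $\varepsilon_2$ of $B_c$.*
2. *Complete trajectories have $r_0\cdot x=0$. All other trajectories of $p^\circ$ have $r_0\cdot x\le-1$.*
3. *For some neighborhood of $(p^\circ,r_0)$, call a policy sound if value iteration returns it on a model in that neighborhood. A sound policy produces complete trajectories under $p^\circ$, and has $\mathbb E[xx^T]\succ0$ under any strictly positive transitions.*

*Proof sketch.* A trajectory runs through loops of different lengths, and must finish exactly at step $h$. The lengths force the loop counts to be the slack variables of a polytope that approximates $B_c$.

**Linear regret.** The two propositions give the main result.

**Theorem 2.** *Let $\gamma>0$, and let $g$ be any link with $0<g'(0)<\infty$. There exist a state space, a horizon, an initial distribution, a nonempty open set $\mathcal O$ of two-action models $(p,r)$, a logging distribution over policies, and a constant $c_0>0$ with the following property.*

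*Take any $(p,r)\in\mathcal O$, either loss, and any hyperparameters with $\beta_n^2=o(n)$. Let $\mathcal F$ be the event*
$$\liminf_N\frac{\mathrm{Reg}(N)}N\ge c_0\quad\text{and}\quad\liminf_N\frac{\lambda_{\min}(M_N)}N>0.$$

*(a) Suppose that each of the first $N_0$ comparisons is between two rollouts of a policy drawn independently from the logging distribution, and that DPS runs from then on. Then $P(\mathcal F)\to1$ as $N_0\to\infty$.*

*(b) If DPS runs from the first iteration, then $P(\mathcal F)>0$. Hence its expected regret is linear, and so is its Bayesian regret under any prior that gives $\mathcal O$ positive mass.*

**Discussion.** The set $\mathcal O$ is chosen before the hyperparameters, so no tuning avoids the failure. Inflating the covariance by any factor $o(n)$ does not help either.

There are simple remedies. Subtracting a constant from all rewards *after* fitting centers them and changes no policy. Summable weights $\gamma_i$ are also safe: they add a bounded matrix to $M_n$, so the proof of Theorem 1 for $\gamma=0$ applies.

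Theorem 2 is a worst-case statement. The MDPs are very large, and both $c_0$ and the probability in part (b) may be tiny. It therefore does not conflict with the experiments of Novoseller et al. (2020).

## 6 CONCLUSION

The two least-squares models of DPS lie in a one-parameter family, and exactly one member of that family is consistent in every tabular MDP. The others are correct whenever play converges, so an analysis that assumes a fixed or converging opponent cannot detect their failure. It remains open how small a cycling MDP can be, and whether weights $\gamma_i\to0$ that are not summable are safe.

# APPENDICES

## A EVERY LIMIT IS OPTIMAL

### A.1 TWO FACTS ABOUT LEAST SQUARES

**Lemma 1** (Stewart, 1989; Ben-Tal and Teboulle, 1990). *For every finite family of vectors $(z_k)$ there is a constant $\chi$ with the following property. Let $n_k\ge0$ and $M=\sum n_kz_kz_k^T$. If $Me=\sum t_kz_k+b$ with $|t_k|\le\varepsilon n_k$, then the projection of $e$ onto the range of $M$ has norm at most $\chi\varepsilon+|b|/\lambda_+$, where $\lambda_+$ is the least positive eigenvalue of $M$.*

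*Proof.* The projection is $M^\dagger\sum t_kz_k+M^\dagger b$. The first term is the weighted least-squares fit to the targets $t_k/n_k$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the exact fits on bases of the range drawn from the family. There are finitely many such bases. ∎

Adding the rows of $\sigma\Sigma_0^{-1/2}$ to the family shows that $\hat\theta_n$ is bounded uniformly over all histories.

For the second fact, let $\sum_x$ run over all $2n$ rollouts, and let $x'$ denote the opponent of $x$. Expanding $x^\pm$ gives, for all $\theta$ and $r$,
$$M_n\theta-\sum_{i\le n}x_i^-(r\cdot x_i^-)=\sum_x x\,(e\cdot x-v\cdot x'),\qquad e=(1+\gamma)\theta-r,\quad v=(1-\gamma)\theta-r.\tag{4}$$

### A.2 PROOF OF THEOREM 1

Call a trajectory, an ordered pair of trajectories, or a state-action pair *recurrent* if it occurs infinitely often. By the martingale strong law and Lévy's Borel–Cantelli lemma, the following hold almost surely.

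- The label noise averages to zero on each recurrent pair of trajectories.
- Over the occurrences of a recurrent trajectory, $x'-\mathbb E_i[x_{i1}]$ averages to zero. This uses that the two rollouts are conditionally independent and identically distributed.
- The Dirichlet posterior of each recurrent state-action pair concentrates at the truth.
- Any pair of trajectories whose conditional probabilities have an infinite sum is recurrent.

Fix such a sample path. If $\gamma>0$, assume also that $\mathbb E_i[x_{i1}]\to m$. Let $U$ be the span of the vectors $x^-$ of recurrent pairs, together with their vectors $x^+$ if $\gamma>0$.

**Directions in $U$.** We claim that, for $d\in U$ with $\mathbf 1\cdot d=0$,
$$\hat\theta_n\cdot d\to\frac{r\cdot d}{1+\gamma},\qquad d^T\Lambda_n^{-1}d\to0.\tag{5}$$
The recurrent part of $M_n$ has range $U$, and its least positive eigenvalue diverges. This gives the second limit. The prior and the nonrecurrent pairs contribute bounded terms to (2). For $\gamma=0$, the first limit therefore follows from Lemma 1 applied to $\hat\theta_n-r$.

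For $\gamma>0$, the space $U$ is spanned by the recurrent trajectories. Let $n_x$ be their counts. Apply (4) with $\theta=\hat\theta_n$, and put $e'=e-(v\cdot m/h)\mathbf 1$. Since $v$ is bounded, summing over recurrent trajectories gives
$$\sum n_x\,xx^Te'=\sum o(n_x)\,x+O(1).$$
Lemma 1 yields $e'\cdot d\to0$, which proves (5).

**Other directions.** If $u\perp U$, then $u^T\Lambda_nu$ is bounded. By the Cauchy–Schwarz inequality, there is $c_u>0$ with
$$d^T\Lambda_n^{-1}d\ge c_u(u\cdot d)^2\quad\text{for all }d\text{ and }n.\tag{6}$$

**Conclusion.** Suppose that a suboptimal policy $\pi$ is sampled with probability $P_i(\pi)\ge c>0$ along a subsequence. All limits below are along this subsequence, and limits of random quantities are in $P_i$-probability.

Call $\pi'$ *linked* if every pair of trajectories with positive probability under $(\pi,\pi')$ is recurrent. If $\pi'$ is not linked, then $\sum_iP_i(\pi)P_i(\pi')<\infty$, so $P_i(\pi')\to0$. In particular, $\pi$ is linked.

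Let $d(\pi')$ be the expected visit counts of $\pi'$ minus those of $\pi$, and let $\tilde d(\pi')$ be the same difference under $\tilde p$. The sampled policy maximizes $D(\pi')=\tilde\theta\cdot\tilde d(\pi')$. For linked $\pi'$ we have $\tilde d(\pi')\to d(\pi')\in U$, so (5) gives
$$D(\pi')\to\frac{V(\pi')-V(\pi)}{1+\gamma}.$$
None of these limits is positive, because $P_i(\pi)\ge c$. The sampled policy is linked with probability tending to one. Hence, for an optimal policy $\pi^*$,
$$P_i(D(\pi^*)>\epsilon)\to0\quad\text{for every }\epsilon>0.\tag{7}$$

Suppose first that every state-action pair reachable under $\pi^*$ is recurrent, so that $\tilde d(\pi^*)\to d(\pi^*)$. If $d(\pi^*)\in U$, then (5) contradicts (7). If not, let $u$ be the component of $d(\pi^*)$ orthogonal to $U$.

Otherwise, let $u$ be the indicator of the first nonrecurrent state-action pair on some possible trajectory of $\pi^*$. Then $u\perp U$, the policy $\pi$ never visits this pair, and the transitions leading to it are learned.

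In both remaining cases, $u\cdot\tilde d(\pi^*)$ exceeds a positive constant with probability tending to one. Given such a $\tilde p$, the variable $D(\pi^*)$ is Gaussian with bounded mean and, by (6), variance bounded below. This contradicts (7). ∎

## B DERIVATION OF THE LINEAR REGRET BOUND

### B.1 PROOF OF PROPOSITION 1

Choose a small absolute constant $\delta_0$, then $\alpha\ll\delta_0$, and put $J=\lceil\alpha^{-4}\rceil$. Then choose $\zeta$, $\nu$ and $\varepsilon_1$ in this order, each small in terms of $\gamma$ and the earlier parameters. In this subsection $O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes terms that the last three choices make arbitrarily small, uniformly in time.

**The sets $B_c$.** The contexts are $c=(k,j)$, with $2\le k\le J+1$ and $j\in\{0,1,2\}$. With $\psi=k\varphi+2\pi j/3$, define
$$z_c(\varphi)=\frac{e^{\mathrm i\varphi}(\cos\psi-\mathrm ik\sin\psi)}{2k^2},\qquad \ell_c(\varphi)=-4k\sin\psi+16\alpha J\,\mathbb 1_{k=2}\cos\psi.$$
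Averaging over $j$ and then over $k$ gives
$$\mathbb E_cz_c=0,\qquad\mathbb E_c\ell_c=0,\qquad\mathbb E_c[z_c\ell_c]=(\mathrm i+\alpha)e^{\mathrm i\varphi}.\tag{8}$$
Let $B_c$ be the Minkowski sum $Q+Q_c$, where
$$Q=\mathrm{conv}\{(e^{\mathrm i\varphi},\cos2\varphi)\},\qquad Q_c=\mathrm{conv}\{(\zeta(e^{\mathrm i\varphi}+z_c(\varphi)),\ \nu\ell_c(\varphi))\}.$$
It contains a point of height $1-o(1)$. Let $f(\varphi)=(1+\alpha\cos\varphi)/2\pi$.

Consider a direction $(e^{\mathrm i\varphi},\tau)$ with $|\tau|\le0.1$. Any maximizer $\hat\varphi$ of $\cos(\hat\varphi-\varphi)+\tau\cos2\hat\varphi$ lies on the arc where $\cos(\hat\varphi-\varphi)\ge0.8$. On that arc the second derivative is at most $-0.4$. So the maximizer $Y=(e^{\mathrm i\hat\varphi},\cos2\hat\varphi)$ over $Q$ is unique and smooth in $(\varphi,\tau)$, with
$$\hat\varphi=\varphi-2\tau\sin2\varphi+O(\tau^2).\tag{9}$$
The curve $e^{\mathrm i\varphi}+z_c(\varphi)$ bounds the planar convex set with support function $1+\cos\psi/(2k^2)$, whose radius of curvature is at least $\frac12$. Every nonzero linear function has a unique, nondegenerate maximum on this curve, and this persists on $Q_c$ when $\nu$ is small. Thus the maximizer over $B_c$ is unique and equals
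$$X_c=Y+\big(\zeta(e^{\mathrm i\varphi}+z_c(\varphi)+o(1)),\ \nu(\ell_c(\varphi)+o(1))\big).\tag{10}$$

**Eliminating the context coordinates.** Put
$$\lambda=\frac{2\gamma}{1+\gamma},\qquad\tilde\xi_c=\xi_c-(1-\sqrt\lambda)\,\mathbb E_c\xi_c,\qquad y_c=\rho\cdot(\xi_c-\mathbb E_c\xi_c).$$
Then (3) reads $\mathsf W=\mathbb E_c\tilde\xi_c\tilde\xi_c^T$ and $\mathsf G=\mathbb E_c\tilde\xi_cy_c$. Since $\lambda>0$, an invertible change of the context coordinates makes $\tilde\xi_c=(e_c,\tilde X_c)$, without changing $\vartheta$. By (8) and (10),
$$y_c=\nu(\ell_c+o(1)),\qquad \tilde X_c=\sqrt\lambda\,\mathbb E_cX_c+(\zeta(z_c+o(1)),\,y_c).\tag{11}$$

Write $W$ and $G$ in blocks, with the context coordinates first, and let $R=(-W_{21}W_{11}^{-1},\ I)$. Define
$$K=\frac{RWR^T}\lambda,\qquad (F,F_3)=\frac{RG}{\zeta\nu},\qquad (w,u)=K^{-1}(F,F_3),$$
where $F,w\in\mathbb C$. Then $\vartheta=(\zeta\nu/\lambda)(w,u)$. Let $\Theta$ be the set where $\alpha/5\le|w|\le6\alpha$ and $|u|\le|w|/10$.

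Put $\varphi(t)=\arg w(t)$. On $[0,1]$, use the directions $(e^{\mathrm i\varphi(t)},0)$, with $\varphi(t)$ distributed according to $f$. A bar will denote the time average over $[0,t]$.

Differentiation gives $(RWR^T)'=RW'R^T$ and $(RG)'=R\big(G'-W'(W_{11}^{-1}G_1,0)\big)$. As long as all times so far are regular, row $c$ of $W_{11}^{-1}(W_{12},G_1)$ is the time average of $(\tilde X_c,y_c)$, up to an error that vanishes with $\varepsilon_1$. Now substitute (11). The term $\sqrt\lambda\,\mathbb E_cX_c$ cancels from $(RG)'$, because $\mathbb E_c(y_c-\bar y_c)=0$. We obtain
$$K'=(Y-\bar Y)(Y-\bar Y)^T+o(1),\quad F'=\mathbb E_c(z_c-\bar z_c)(\ell_c-\bar\ell_c)+o(1),\quad F_3'=o(1).\tag{12}$$
Each $\ell_c$ has mean zero under $f$, so the initial values are
$$K(1)=\tfrac12I+O(\alpha),\quad\bar Y(1)=O(\alpha),\quad F(1)=\tfrac\alpha2(\mathrm i+\alpha)+o(1),\quad F_3(1)=o(1).$$
We make the $o(1)$ terms in these two displays smaller than $\alpha^3$.

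Let $m_k(t)$ be the time average of $e^{\mathrm ik\varphi}$. We have $|z_c|\le1/(2k)$ and $|\bar z_c|\le(|m_{k-1}|+|m_{k+1}|)/(2k)$. Also, $|\bar\ell_c|$ is at most $|m_k|$ times the amplitude of $\ell_c$. So (8) and (12) give, for an absolute constant $C$,
$$\big|F'-(\mathrm i+\alpha)e^{\mathrm i\varphi}\big|\le\Delta(t):=C\Big(\frac1J\sum_{k=1}^{J+2}|m_k|+\alpha\max_{1\le k\le3}|m_k|+\alpha^3\Big).\tag{13}$$

**The continuity argument.** Let $Z=(K/t,\bar Y)$ and $Z_*=(I/2,0)$. Suppose that, on an interval starting at time 1,
$$|Z-Z_*|\le\delta_0,\qquad\alpha/4\le|w|\le5\alpha,\qquad\Delta\le\alpha/2.\tag{14}$$
These inequalities hold strictly at time 1. Write
$$K/t=\begin{pmatrix}P&b\\b^T&k_3\end{pmatrix},\qquad\hat P=P-bb^T/k_3,\qquad n=e^{\mathrm i\varphi}.$$
Since $|F_3|\le\alpha^3t$, we have $u/|w|=-b\cdot n/k_3+O(\alpha^2)=O(\delta_0)$. Also $W_{11}/t$ is close to $I/|\mathcal C|$ and $R$ is bounded, so $W\succeq2c_1tI$ for a suitable $c_1$. Thus (14) implies regularity with room to spare. It remains to show that all inequalities in (14) stay strict, since they then hold up to $t_*$ by continuity.

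**The size of $w$.** Let $\Phi=(w,u)\cdot(F,F_3)$. Then
$$\Phi/t=w\cdot\hat Pw+O(\alpha^6)=\big(\tfrac12+O(\delta_0)\big)|w|^2.$$
Moreover $\Phi'=2(w,u)\cdot(F',F_3')-(w,u)\cdot K'(w,u)$, so
$$t\,(\Phi/t)'=2w\cdot F'-\big(\tfrac32+O(\delta_0)\big)|w|^2.$$
By (13) and (14), $\alpha|w|\le2w\cdot F'\le3\alpha|w|$. Hence $\Phi/t$ increases near $\alpha^2/8$ and decreases near $9\alpha^2/2$. It starts near $\alpha^2/2$, so it stays between those levels. This gives $\alpha/3\le|w|\le4\alpha$.

**The rotation.** From $(w,u)'=K^{-1}\big((F',F_3')-K'(w,u)\big)$ we get $tw'=\hat P^{-1}(\mathrm in)+O(\alpha)$. Therefore
$$\varphi'=\frac{n\cdot\hat Pn/\det\hat P+O(\alpha)}{t|w|}\asymp\frac1{\alpha t}.\tag{15}$$
A full turn starting at time $t$ thus lasts a time comparable to $\alpha t$. It follows that the distribution of $\varphi$ over $[0,t]$ has density $O(1)$. By Parseval's identity and the Cauchy–Schwarz inequality,
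$$\frac1J\sum_{k=1}^{J+2}|m_k|=O(J^{-1/2})=O(\alpha^2).\tag{16}$$
During one turn, $Z$ changes by $O(\alpha)$, while $t$ and $\Phi/t$ change by factors $1+O(\alpha)$. So $|w|$ is proportional to $(n\cdot\hat Pn)^{-1/2}$, up to such a factor. By (15), the time spent at angle $\varphi$ during the turn is proportional to $(n\cdot\hat Pn)^{-3/2}(1+O(\alpha))$.

**Stability of $Z$.** Define $\Psi(Z)$ as the expectation of $\big((Y-\bar Y)(Y-\bar Y)^T,\ Y\big)$ when $\varphi$ has density proportional to $(n\cdot\hat Pn)^{-3/2}$ and $Y$ is the maximizer over $Q$ in direction $(n,-b\cdot n/k_3)$. The map $\Psi$ is smooth near $Z_*$, and $\Psi(Z_*)=Z_*$. Consider a turn from $t_0$ to $t_1$, and put $s=\log(t_1/t_0)$. Equation (12) and the identity $t\bar Y'=Y-\bar Y$ give
$$Z(t_1)-Z(t_0)=s\big(\Psi(Z(t_0))-Z(t_0)+O(\alpha)\big).\tag{17}$$

We now linearize $\Psi$ at $Z_*$. Put $a=P_{11}-P_{22}+2\mathrm iP_{12}$. To first order, the density of $\varphi$ relative to the uniform law is $1-\frac32\,a\cdot e^{2\mathrm i\varphi}$, and (9) gives $\hat\varphi=\varphi+4(b\cdot n)\sin2\varphi$. The argument $\bar Y$ has no first-order effect, because $Y$ has mean zero at $Z_*$. So the derivative of $\Psi$ depends only on $(a,b)$. The $(a,b)$-components of $\Psi$ are, to first order,
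$$\mathbb E\,e^{2\mathrm i\hat\varphi}=-\tfrac34a,$$
$$\mathbb E\big[e^{\mathrm i\hat\varphi}\cos2\hat\varphi\big]=\int n\,(b\cdot n)\,(2\mathrm i\sin4\varphi-8\sin^22\varphi)\,\frac{d\varphi}{2\pi}=-2b.$$
The cross terms vanish because their integrands change sign under $\varphi\mapsto\varphi+\pi$.

Thus the derivative of $\Psi(Z)-Z$ at $Z_*$ has only the eigenvalues $-\frac74$, $-3$ and $-1$. In a suitable Euclidean norm and for small $\delta_0$, equation (17) implies
$$\|Z(t_1)-Z_*\|\le(1-c's)\|Z(t_0)-Z_*\|+O(\alpha s)$$
for an absolute $c'>0$. Induction over the turns gives $Z=Z_*+O(\alpha)$ at all times.

In particular, $\varphi$ is uniform up to $O(\alpha)$ on every full turn, as it is on $[0,1]$. An unfinished turn has weight $O(\alpha)$. So $|m_k|=O(\alpha)$, and (16) gives $\Delta=O(\alpha^2)$. All inequalities in (14) are therefore strict.

Finally, $\bar Y$ has height $O(\alpha)$, and $[0,1]$ contributes nothing to this height. Together with (10), this gives the bound on the integrated height. ∎

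### B.2 PROOF OF PROPOSITION 2

**One equation for each polytope.** Approximate each $B_c$ by a full-dimensional rational polytope. Describe all these polytopes using one list $a_1,\dots,a_m$ of integer normals, which is closed under negation and begins with the three unit vectors. For a suitable large integer $q$ and integers $o_{cl}$, the sets
$$P_c=\{X\in\mathbb Z^3/q:\ q\,a_l\cdot X\le o_{cl}\text{ for all }l\}$$
are within $\varepsilon_2$ of $B_c$.

The slack variables $n_l=o_{cl}-q\,a_l\cdot X$ sum to $N_c:=\sum_lo_{cl}$, and the first three determine $X$. Eliminating $X$ identifies $P_c$ with $\{n\in\mathbb N^m:Dn=d_c\}$, for an integer matrix $D$ that does not depend on $c$.

Take an integer $R$ larger than every $|(Dn-d_c)_k|$ with $n\in\mathbb N^m$ and $\sum n_l=N_c$. For a large integer $R'$, put
$$h_l=R'+\sum_kR^{k-1}D_{kl}\ge2,\qquad t_c=R'N_c+\sum_kR^{k-1}d_{ck}.$$
If $R'$ is large enough, the equation $\sum h_ln_l=t_c$ forces $\sum n_l=N_c$. It then reduces to $\sum_kR^{k-1}(Dn-d_c)_k=0$. Reducing repeatedly modulo $R$ gives $Dn=d_c$. The converse is immediate, so $P_c$ corresponds exactly to the solutions of $\sum h_ln_l=t_c$ in $\mathbb N^m$.

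**The MDP.** Let $h=\max_ct_c+m+3$ and $b=m+2$. There are hubs $H_1,\dots,H_m$, two final states $E_1,E_2$, and two sinks $Z,Z'$. A private path of $h-t_c-m-2$ steps leads from start state $c$ to $H_1$. A private loop of $h_l$ steps leaves $H_l$ and returns to it. The transitions and the rewards $r_0$ are as follows.

| State | Action 0 | Action 1 |
|---|---|---|
| Path state, loop state, or $E_1$ | to $Z$, reward $1$ | advance ($E_1$ to $E_2$), reward $0$ |
| $H_l$ | to $H_{l+1}$ ($H_m$ to $E_1$), reward $-1$ | enter the loop, reward $0$ |
| $E_2$ | to $Z$, reward $1$ | to $Z'$, reward $b$ |
| $Z$ | to $Z'$, reward $-2b$ | to $Z$, reward $-2b-1$ |
| $Z'$ | to $Z'$, reward $-4b$ | to $Z$, reward $-4b-1$ |

Start states are path states, but both of their rewards are lowered by 2.

A trajectory is *complete* if it follows $p^\circ$ from a start state and collects the reward $b$ at step $h$. This is possible exactly when its loop counts satisfy $\sum h_ln_l=t_c$. Its visit counts are linear in $(e_c,n)$, and hence in $(e_c,X)$, which defines $L$. The map $T$ reads $e_c$ from the start states, and $X$ from $e_c$ and the counts $n_1,n_2,n_3$. This proves part 1.

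A complete trajectory earns $-2-m+b=0$. An incomplete one earns at most $-2+1$ if it never acts in a sink, and at most $-2+b-2b$ if it does. This proves part 2.

**Coverage.** Under $(p^\circ,r_0)$, the following actions are optimal by a margin of at least 1.

- At step $h$: action 1 at the hubs and $E_2$, and action 0 elsewhere.
- At step $h-1$: action 0 at $E_2$, and action 1 elsewhere.
- At $H_l$: action 0, at the step from which moving straight on collects $b$ at step $h$.

If the neighborhood is small, every sound policy takes these actions, and it produces complete trajectories under $p^\circ$ by part 2.

Under strictly positive transitions, every sequence of states after the first is possible. Suppose that $v$ is orthogonal to all visit-count vectors of a sound policy $\pi$. Changing one state of the sequence shows that $v(s,\pi(s,t))$ does not depend on $s$, for each $t\ge2$. Steps $h$ and $h-1$ share the pair $(H_1,1)$, and together they cover every pair except the pairs $(H_l,0)$. Each of those is used at some step $t\ge2$, where it can be compared with a sink's pair. So $v$ is constant, and hence zero. This proves part 3. ∎

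### B.3 PROOF OF THEOREM 2

**The instances.** Take the objects of Proposition 1. Choose $\varepsilon_3\le0.1$ so that moving the points of the two rollouts by at most $\varepsilon_3$ changes the expectations (3) by at most $\varepsilon_1/4$.

By uniqueness of the maximizers and compactness, we can choose $\varepsilon_2\le0.1$ with the following property. If $P_c$ is within $\varepsilon_2$ of $B_c$, and $\vartheta$ lies in $\Theta$ or equals some $(e^{\mathrm i\varphi},0)$, then every $\varepsilon_2$-maximizer of $\vartheta$ over $P_c$ is within $\varepsilon_3$ of $X_c(\vartheta)$. Apply Proposition 2 with this $\varepsilon_2$.

From now on, $C$ denotes constants that depend only on the choices made so far. We next choose small parameters $\eta$, then $\varepsilon\ll\eta$, then $\kappa$. Put $r^\circ=r_0+\eta T^T\rho$, so that a complete trajectory earns $\eta$ times the height of its point.

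Let $\mathcal O$ consist of all $(p,r)$ such that $p$ is strictly positive, each row of $p$ is at total variation distance less than $\varepsilon$ from that of $p^\circ$, and $|r/\kappa-r^\circ|<\varepsilon$.

We treat the squared loss first. Divide all labels and reward samples by $\kappa g'(0)$, which changes no policy. For small $\kappa$, the mean of each label is then within $C\varepsilon$ of $r^\circ\cdot x^-$.

**The log.** For each $\varphi$, consider the models close to $\big(p^\circ,\ r_0+\eta T^T(0,e^{\mathrm i\varphi},0)\big)$. On them, value iteration returns sound policies whose points are $\varepsilon_2$-maximizers of $(e^{\mathrm i\varphi},0)$. There are finitely many policies, so one with these properties is returned on a set of models of positive Lebesgue measure. Let $\pi_\varphi$ be the first such policy in a fixed order. The logging distribution is that of $\pi_\varphi$, with $\varphi\sim f$.

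**The induction.** Fix $(p,r)\in\mathcal O$ and the hyperparameters. Here $o(1)$ denotes terms that vanish as $N_0\to\infty$, uniformly in $n\ge N_0$.

Let $\mathcal E$ be the event that, for all $n\ge N_0$, the number of occurrences of each outcome (two trajectories and a label) is within $n^{2/3}$ of the sum of its conditional probabilities. Azuma's inequality and a union bound give $P(\mathcal E)=1-o(1)$.

Put $\xi_i^\pm=Tx_i^\pm$ if both rollouts of iteration $i$ are complete, and $\xi_i^\pm=0$ otherwise. At $t=n/N_0$, define
$$W(t)=\sum_{i\le n}\frac{\mathbb E_i[\xi_i^-\xi_i^{-T}+\gamma\xi_i^+\xi_i^{+T}]}{2(1+\gamma)N_0},\qquad G(t)=\sum_{i\le n}\frac{\mathbb E_i[\xi_i^-(\rho\cdot\xi_i^-)]}{2N_0},$$
and interpolate linearly. Let $2c_p>0$ be the least eigenvalue of $\mathbb E[xx^T]$ under $p$, minimized over sound policies. We show by induction that, on $\mathcal E$, the following hold for all $n\ge N_0$.

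- **(I1)** In each iteration $i\le n$, each rollout is complete with probability at least $1-(h+1)\varepsilon$, given the past and the other rollout.
- **(I2)** $\mathbb E_i[x_{i1}x_{i1}^T]\succeq c_pI$ for all $i\le n$.
- **(I3)** $(W,G)$ satisfies the hypotheses of Proposition 1 on $[1,n/N_0]$.

A rollout follows $p^\circ$ with probability at least $1-h\varepsilon$. So all three statements hold at $n=N_0$, by the choice of the log. Assume that they hold at $n$. By Proposition 1, the time $t=n/N_0$ is regular.

*Step 1: the samples concentrate.* By (I2), we can define $\theta^\circ$ by
$$\sum_{i\le n}\mathbb E_i\big[x_i^-x_i^{-T}+\gamma x_i^+x_i^{+T}\big]\,\theta^\circ=\sum_{i\le n}\mathbb E_i\big[x_i^-(r^\circ\cdot x_i^-)\big].\tag{18}$$
Lemma 1 gives $|\theta^\circ|\le C$. It also shows that replacing $r^\circ\cdot x_i^-$ by the true label mean moves the solution by at most $C\varepsilon$. These constants do not depend on $c_p$.

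By (I2) and $\mathcal E$, the eigenvalue $\lambda_{\min}(M_n)$ and all visit counts are at least a positive multiple of $n$. So passing from expected to observed counts, and adding the priors, has an $o(1)$ effect. The sampling variances are also $o(1)$, because $\beta_n^2=o(n)$. Hence, for large $N_0$, each new sample $(\tilde p,\tilde\theta)$ is within $C\varepsilon$ of $(p^\circ,\theta^\circ)$ with probability at least $1-\varepsilon$.

*Step 2: complete trajectories are ranked by $\vartheta(t)$.* Apply $T$ to (18). Complete pairs have $x^\pm=L\xi^\pm$ and $r^\circ\cdot x^-=\eta\,\rho\cdot\xi^-$. By (I1), the other pairs contribute at most $C\varepsilon n$. Since $W(t)\succeq c_1tI$, we obtain
$$\big|(1+\gamma)L^T\theta^\circ-\eta\,W(t)^{-1}G(t)\big|\le C\varepsilon.\tag{19}$$
In particular, $|\theta^\circ\cdot x|\le C\eta$ for every complete trajectory $x$.

*Step 3: incomplete trajectories are avoided.* Use (4) to rewrite (18), with $e=(1+\gamma)\theta^\circ-r^\circ$ and $v=(1-\gamma)\theta^\circ-r^\circ$. This shows that $e$ is a weighted least-squares fit, in which the target of a trajectory $x$ is an average of conditional expectations of $v\cdot x'$.

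By Step 2, $|v\cdot x'|\le C\eta$ when $x'$ is complete, and $|v\cdot x'|\le C$ always. By (I1), every target is therefore at most $C\eta$ in absolute value. Lemma 1 gives $|e|\le C\eta$. Thus $(1+\gamma)\theta^\circ$ is within $C\eta$ of $r_0$.

*Step 4: the next iteration.* Consider a sample as in Step 1. For small $\eta$, Step 3 shows that its policy is sound. That policy is also $C\varepsilon$-optimal for $(p^\circ,\theta^\circ)$ from every start state. By (19), its points are $(C\varepsilon/\eta)$-maximizers of $\vartheta(t)$, so they lie within $\varepsilon_3$ of $X_c(\vartheta(t))$.

The two samples are independent. This gives (I1) and (I2) for iteration $n+1$. It also shows that the slope of $(W,G)$ on the next interval is within $\varepsilon_1/4+C\varepsilon$ of $(\mathsf W,\mathsf G)(X(\vartheta(t)))$. At the regular times of that interval, $\vartheta$ differs from $\vartheta(t)$ by at most $C/N_0$. Since $X$ is uniformly continuous on $\Theta$, (I3) follows. This completes the induction.

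**The logistic loss.** Only Step 1 changes. Put $\omega(z)=z-4g_{\log}(z)=O(z^3)$. In the original units, the posterior mode is the unique solution of
$$\theta=M_n^{-1}\Big[\sum_{i\le n}x_i^-\big(4y_i+\omega(\theta\cdot x_i^-)\big)+4\Sigma_0^{-1}(\mu-\theta)\Big].$$
Measure $\theta$ in units of $4\kappa g'(0)$. By Lemma 1 and the argument of Step 1, the right side maps the unit ball around $\theta^\circ$ into the ball of radius $C\varepsilon+O(\kappa^2)+o(1)$ around $\theta^\circ$. For small $\kappa$, Brouwer's theorem therefore places the mode within $C\varepsilon$ of $\theta^\circ$. In the original units, the Hessian there is at least $M_n/5$. So the sampling covariance is $o(1)$, and Step 1 holds as before.

**Part (a).** Each $P_c$ has a point of height at least $0.8$. An optimal policy for $(p^\circ,r^\circ)$ is optimal from every start state, so $V^*\ge\kappa(0.8\eta-C\varepsilon)$.

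On $\mathcal E$, Step 4 and Proposition 1 bound the upper limit of the running average of $\mathbb E_i[V(\pi_{ij})]$ by $\kappa\big((0.2+o(1))\eta+C\varepsilon\big)$. For small $\varepsilon$ and large $N_0$, the gap is at least $\kappa\eta/2$ per rollout. The martingale strong law then gives $\liminf\mathrm{Reg}(N)/N\ge c_0:=\kappa\eta$ almost surely on $\mathcal E$. The bound on $\lambda_{\min}(M_N)$ was noted in Step 1. Hence $P(\mathcal F)\to1$.

**Part (b).** By part (a), some finite logged history has positive probability and leads to $\mathcal F$ with conditional probability at least $\frac12$. Every sampling distribution of DPS has a positive Lebesgue density, so DPS selects each logging policy with positive probability in every iteration. It therefore produces that same history with positive probability, and $P(\mathcal F)>0$. Since regret is nonnegative, Fatou's lemma gives the statements about expected and Bayesian regret. ∎
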